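\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\df}{\mathit{df}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On the worst-case optimality of two regressions for bounding
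the t-statistic over all subsets of covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher with $p$ optional covariates can report any of $2^p$ regressions. We ask how well the largest t-statistic among them can be bounded without running them all, a problem left open by \citet{tsao2024}. The short regression, with none of the covariates, and the long regression, with all of them, give a simple bound that is sharp given these two. We show that, unless $\mathrm{P}=\mathrm{NP}$, it is also the best polynomial-time bound in the worst case. Every such bound is nearly as large on some dataset in which no specification appreciably exceeds the two observed statistics. This holds for all rational values of the two regressions, to any fixed tolerance in $t/\sqrt{\df}$, with variance inflation factors arbitrarily close to one and a condition number bounded independently of $p$. It follows from a more general theorem: every convex set of results that contains the two regressions and is algebraically compatible with them occurs approximately, and it is NP-hard to tell any two distinct nested such sets apart. If covariates may be highly collinear, a method that sees only the treatment--outcome output of each regression, to finite precision, unconditionally needs $2^p/p^{O(1)}$ regressions to improve on the bound. In contrast, when the covariates have an exact and known $r$-factor structure, $O(p^{2r+2})$ regressions give the exact maximum of $|t|/\sqrt{\df}$.
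\end{abstract}

\section{Introduction}

Whether a regression coefficient is statistically significant often depends on the choice of controls, and readers are often not told so \citep{lenz2021}. One remedy is to report the range of results over all reasonable choices. This is the aim of extreme bounds analysis \citep{leamer1978}, and it is part of specification curve analysis \citep{simonsohn2020}. The obstacle is that $p$ optional covariates generate $2^p$ specifications. With a few dozen covariates, they can no longer all be fitted.

\citet{tsao2024}, building on \citet{cinelli2020}, found a shortcut. From the unadjusted t-statistic and two $R^2$ values, they bound the t-statistic of every specification at once. They point out that the bound can be loose, suggest refining it by applying it within families of specifications, and leave open whether tight bounds can be had without full enumeration. Behind this lie three questions. What limits does the algebra of least squares place on the results of a specification search? How much more can be learned from the full data in a reasonable amount of time? And which features of the covariates make the problem easy?

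In this paper we answer the first two questions in the worst case, and give a sufficient condition for the third. We first derive the sharp bound given the short and long regressions. Our main result (Theorem~\ref{thm:main}) then shows that, up to any fixed tolerance, every convex set of results between two natural extremes occurs, and that distinguishing two nested such sets is NP-hard. At one extreme every specification merely interpolates between the short and long regressions. At the other, the specifications produce everything that the algebra allows. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can guarantee a fixed improvement over the two-regression bound, even on data for which that bound is nearly as loose as it can be. The covariates in these examples have variance inflation factors close to one, and their condition number is a large constant that does not grow with $p$. We also show, with highly collinear covariates but no complexity assumption, that iterating bounds on regression output of finite precision can take $2^p/p^{O(1)}$ regressions. Lastly, we show that polynomially many regressions suffice under an exact factor structure with a fixed number of factors.\footnote{All results concern the algebra of least squares on a fixed dataset. We make no claim about the distribution of a selected statistic; for that problem see \citet{berk2013}.}

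The geometry behind the two-regression bound is that of Leamer's ellipsoid for constrained estimates \citep{leamer1978}. \citet{knaeble2024} give a branch-and-bound algorithm for the extreme values of a coefficient over all subsets of covariates. Choosing few covariates that fit well is known to be hard \citep{natarajan1995,foster2015}, but there the difficulty comes from a limit on the number of covariates, which our problem does not have. Our main conclusion has the form of the approximation resistance theorems of \citet{hastad2001}, in which a trivial bound turns out to be the best efficient one.

\section{Preliminaries}

\subsection{Problem setup}

Let $Y$ be the outcome, $D$ the variable of interest and $\X$ an $(n\times p)$ matrix of optional covariates. The constant, and any controls that are always included, have been partialled out. To test $H_0:\lambda=\lambda_0$ for the coefficient of $D$, put $V=(Y-\lambda_0D,\;D)$. We assume that $(V,\X)$ has full column rank. For $S\subseteq[p]=\{1,\dots,p\}$, let $P_S$ be the orthogonal projection onto the span of the columns of $\X$ in $S$, and let
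\[
G_S:=V^\top(I-P_S)V
\]
be the matrix of residual cross-products. Write $\df$ for the degrees of freedom of the regression with $S=\emptyset$. With $G=G_S$, the regression that adjusts for $S$ has
\[
\hat\lambda_S-\lambda_0=\frac{G_{12}}{G_{22}},\qquad
|t_S|=\sqrt{\df-|S|}\;f(G),\qquad
f(G):=\frac{|G_{12}|}{\sqrt{\det G}}.
\]
Our target is the largest normalized t-statistic,
\[
f^*:=\max_{S\subseteq[p]}f(G_S),
\qquad\text{which satisfies}\qquad
\sqrt{\df-p}\,f^*\le\max_S|t_S|\le\sqrt{\df}\,f^*.
\]
We write $G_r:=G_\emptyset$ for the short (restricted) regression and $G_l:=G_{[p]}$ for the long one. The notation $A\preceq B$ means that $B-A$ is positive semidefinite. Distances between matrices are in the spectral norm. Two sets are \emph{$\eps$-close} if each point of either is within $\eps$ of a point of the other.

\begin{remark}\label{rmk:d}
The definition of $G_S$ makes sense when $V$ has any number $d$ of columns. This covers several treatments, outcomes or instruments. Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} hold for every $d$. Elsewhere $d=2$.
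\end{remark}

\subsection{Two known results}

Put $f_r=f(G_r)$, $R_Y=R^2_{Y\sim\X|D}$ and $R_D=R^2_{D\sim\X}$. In normalized form, the bound of \citet{tsao2024} is
\begin{equation}\label{eq:tpc}
f^*\le f^{\max}:=\max_{0\le x\le R_D}\frac{f_r\sqrt{1-x}+\sqrt{R_Y\,x}}{\sqrt{1-R_Y}}.
\end{equation}
All three inputs are functions of $G_r$ and $G_l$.

We also need the following standard consequence of the PCP theorem \citep{arora1998}, its bounded-occurrence form \citep{feige1998} and parallel repetition \citep{raz1998}. A \emph{formula} is an instance of 3-SAT.

\begin{theorem}[Hardness of label cover]\label{thm:pcp}
For every $\delta>0$ there are integers $a\ge2$ and $g$, and a polynomial-time map from formulas to systems of constraints, with the following properties. Each constraint involves two distinct variables, each variable takes a label in $[a]$, and each variable occurs in at most $g$ constraints. If the formula is satisfiable, some labeling satisfies all constraints. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.
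\end{theorem}

\section{Results}

We begin with what the short and long regressions imply. We then ask what can be added, first by an efficient algorithm with access to the full data and then by running more regressions. We end with a tractable case. All proofs are in the appendix.

\subsection{On the bound given by two regressions}

\begin{definition}[Specification set]
The \emph{specification set} of a dataset is $\cG:=\{G_S:S\subseteq[p]\}$. Its \emph{segment} and its \emph{interval} are
\[
\cL:=\{(1-c)G_r+c\,G_l:0\le c\le1\},\qquad
\cI:=\{G:G_l\preceq G\preceq G_r\}.
\]
\end{definition}

Adding covariates can only reduce residual variation, so $\cG\subseteq\cI$. The convex hull of $\cG$ always contains $\cL$. These two sets give the range of possible values of $f^*$.

\begin{theorem}[Two-regression bound]\label{thm:two}
Let $z_\phi=(G_r-G_l)^{1/2}(\cos\phi,\sin\phi)^\top$, and put
\[
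f^\flat:=\max\{f(G_r),f(G_l)\},\qquad
f^\sharp:=\max\Big\{f^\flat,\ \max_{0\le\phi\le\pi}f(G_l+z_\phi z_\phi^\top)\Big\}.
\]
Then $f^\flat=\max_{\cL}f$, $f^\sharp=\max_{\cI}f$ and $f^\flat\le f^*\le f^\sharp$. For every $G_r\succeq G_l\succ0$, some dataset with two orthogonal covariates has $f^*=f^\sharp$.
\end{theorem}

Computing $f^\sharp$ takes a search over one angle. Since $f^\sharp$ is attained, it never exceeds the bound~\eqref{eq:tpc}.

\begin{example}\label{ex:zero}
Suppose that the short and long regressions both have a t-statistic of zero. Then
\[
f^\flat=0,\qquad
f^\sharp=\frac{\sqrt{R_YR_D}}{\sqrt{1-R_Y}+\sqrt{1-R_D}},\qquad
f^{\max}=\frac{\sqrt{R_YR_D}}{\sqrt{1-R_Y}}.
\]
When $R_Y=R_D$, the two-regression bound is exactly half of \eqref{eq:tpc}.
\end{example}

\subsection{On what an efficient algorithm can add}

The bound $f^\sharp$ uses six numbers and ignores how the covariates are related to one another. One might expect an algorithm that reads the whole dataset to do better, at least when $f^*$ is far below $f^\sharp$. The next theorem rules out any such guarantee.

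\begin{theorem}[Every convex specification set occurs, and nested ones are hard to tell apart]\label{thm:main}
Fix rational $(d\times d)$ matrices $G_r\succeq G_l\succ0$, compact convex sets with
\[
\cL\subseteq\cK_0\subseteq\cK_1\subseteq\cI,
\]
and $\eps\in(0,1)$. There are a constant $\kappa$ and a polynomial-time map from formulas to datasets with rational entries such that:
\begin{enumerate}
\item[(a)] the short and long regressions give exactly $G_r$ and $G_l$;
\item[(b)] the correlation matrix of the $p$ covariates has all its eigenvalues in $[1-\eps,\kappa]$, and is a positive diagonal matrix plus a matrix of rank at most $p^{\eps}$;
\item[(c)] $\cG$ is $\eps$-close to $\cK_0$ if the formula is unsatisfiable, and $\eps$-close to $\cK_1$ if it is satisfiable.
\end{enumerate}
\end{theorem}

Taking $\cK_0=\cK_1$ gives a purely algebraic statement: apart from $\cL\subseteq\operatorname{conv}\cG\subseteq\cI$, least squares places no restriction on the approximate shape of the convex hull of $\cG$. Taking $\cK_0=\cL$ and $\cK_1=\cI$ gives our answer to the open problem.

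\begin{corollary}[Worst-case optimality of two regressions]\label{cor:opt}
Assume $\mathrm{P}\ne\mathrm{NP}$. Fix rational $G_r\succeq G_l\succ0$, a continuous function $h$ on $\cI$, and $\eps\in(0,1)$. There is a constant $\kappa$ with the following property. Suppose that a polynomial-time algorithm returns an upper bound on $\max_Sh(G_S)$ for every dataset satisfying (a) and (b). Then on some such dataset
\[
\max_Sh(G_S)\le\max_{\cL}h+\eps,
\qquad\text{yet the algorithm returns at least}\qquad
\max_{\cI}h-\eps.
\]
For $d=2$ and $h=f$, it returns at least $f^\sharp-\eps$ on a dataset with $f^*\le f^\flat+\eps$.
\end{corollary}

Neither value can be improved, since $f^\flat\le f^*\le f^\sharp$ always holds. The choice $h=\pm G_{12}/G_{22}$ gives the same conclusion for the extreme bounds of the coefficient. The choice $h=-f$ gives it for the smallest absolute t-statistic, in normalized form.

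The tolerance in Corollary~\ref{cor:opt} is on the scale of $t/\sqrt{\df}$. The next result is on the scale of $t$ itself. In it, $R_Y$ and $R_D$ are of order $\df^{-1/2}$, so that the two-regression bound stays finite.

\begin{corollary}[Deciding whether a reversal exists]\label{cor:t}
Fix a positive integer $b$ and $\eps\in(0,1/2)$. For some $\kappa$, consider datasets that satisfy (b), whose short and long t-statistics are zero, and for which $\sqrt{\df}\,f^\sharp\le b$. It is NP-hard to distinguish those with $\max_S|t_S|\le\eps$ from those with $\max_S|t_S|\ge b-\eps$.
\end{corollary}

For instance, it is NP-hard to tell whether every specification has $|t|\le0.01$ or some specification has $|t|\ge100$.

\begin{remark}
By (b), every variance inflation factor of the covariates is at most $1/(1-\eps)$. All but a fixed number of the covariates are noisy measurements of common factors, with small loadings and mutually orthogonal noise. The constant $\kappa$ depends on the quantities fixed in the theorem, but not on $p$. The value given by our proof is very large.
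\end{remark}

\begin{remark}
The main difficulty in the proof is that a covariate controls only one direction. A logical variable must act on several constraints at once, whereas copies of a covariate can be included independently of each other. We get around this with a group of covariates, which we call a dial, such that every subset of the group explains nearly the same fraction of each of several orthogonal signals. The researcher chooses that fraction, but cannot choose which signal benefits.
\end{remark}

\subsection{On the number of regressions needed to tighten the bound}

The refinement suggested by \citet{tsao2024} applies the bound within families of specifications. For a family $\{S:A\subseteq S\subseteq B\}$, this uses only $G_A$ and $G_B$. We now consider all methods that work from such output, and drop the assumption $\mathrm{P}\ne\mathrm{NP}$.

\begin{definition}[Regression procedure]
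A \emph{regression procedure with precision $\eta>0$} chooses subsets $S$, possibly adaptively and at random. For each it receives a matrix within $\eta$ of $G_S$. It has no other access to the data and no limit on computation. It is \emph{valid} if, for every dataset and all such answers, it returns an upper bound on $f^*$ with probability at least $2/3$.
\end{definition}

\begin{theorem}[Nearly exhaustive search is necessary]\label{thm:query}
Fix $G_r\succeq G_l\succ0$ and $\eps>0$. There is a constant $C$ such that the following holds for all $p\ge C$ and $\eta>0$. There is a dataset with these short and long regressions and $f^*\le f^\flat+\eps$, together with answers of precision $\eta$, on which every valid procedure that runs at most $2^p/p^C$ regressions returns at least $f^\sharp-\eps$ with probability at least $1/2$.
\end{theorem}

\begin{remark}
The constant $C$ does not depend on $\eta$, so the precision may be arbitrarily fine. Unlike those of Theorem~\ref{thm:main}, the covariates used here are highly collinear. Methods that inspect $\X^\top\X$ directly fall under Corollary~\ref{cor:opt} rather than Theorem~\ref{thm:query}.
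\end{remark}

\subsection{On covariates with few factors}

The hard datasets of Theorem~\ref{thm:main} have at most $p^\eps$ factors. When the number of factors is fixed, the problem can be solved exactly.

\begin{theorem}[Exact maximum under a factor structure]\label{thm:factor}
Suppose that $\X^\top\X=\Psi+\Omega$, where $\Psi$ is positive diagonal and $\Omega$ has rank $r$. Let $\mathcal U\subseteq\RR^p$ be spanned by the columns of $\Omega$ and $\X^\top V$. Then every vertex of $\operatorname{conv}\cG$, and hence $f^*$, is attained by $S=[p]$ or by a set of the form
\[
S=\{j:u_jv_j>0\},\qquad u,v\in\mathcal U.
\]
For fixed $r$ there are $O(p^{2r+2})$ such sets. Given rational data and a rational $\Omega$, they can be listed in polynomial time.
\end{theorem}

Orthogonal covariates have $r=0$, so $O(p^2)$ regressions suffice for them. Enumerating the cells of a hyperplane arrangement is a familiar device in low-rank quadratic optimization; see \citet{gao2013}.

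\section{Numerical Example}

Suppose that the short and long t-statistics are zero and that $R_Y=R_D=0.08$. Table~\ref{tab:ex} gives the bounds of Example~\ref{ex:zero}. With $1{,}000$ degrees of freedom, \eqref{eq:tpc} leaves room for a significant specification at the 5\% level. The two-regression bound excludes one, whatever the number of covariates.

\begin{table}[h]
\centering
\begin{tabular}{rrr}\toprule
$\df$ & $\sqrt{\df-1}\,f^{\max}$ & $\sqrt{\df}\,f^\sharp$\\\midrule
1,000 & 2.64 & 1.32\\
4,000 & 5.27 & 2.64\\\bottomrule
\end{tabular}
\caption{Upper bounds on $\max_S|t_S|$.}
\label{tab:ex}
\end{table}

With $4{,}000$ degrees of freedom, the two regressions do not settle the matter. Let $Y=\sqrt{0.08}\,X_1+\sqrt{0.92}\,e_1$ and $D=\sqrt{0.08}\,X_2+\sqrt{0.92}\,e_2$, with $X_1,X_2,e_1,e_2$ orthonormal. If the optional covariates are $X_1$ and $X_2$, all four t-statistics are zero. If they are $X_1+X_2$ and $X_1-X_2$, the short and long regressions are unchanged, but either covariate alone gives $|t|\approx2.64$. With two covariates it is easy to check which case holds. Corollary~\ref{cor:t} says that the corresponding check is NP-hard as the dataset grows.

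\section{Discussion}

Our results suggest a simple reporting practice. The matrices $G_r$ and $G_l$ are cheap to report, and they bound the outcome of every specification search over the listed covariates. When that bound is below the critical threshold, no reversal is possible. When it is not, more computation may help on a given dataset, but no polynomial-time method can promise to help unless $\mathrm{P}=\mathrm{NP}$.

They also separate two summaries of a specification analysis. The share of specifications that are significant can be estimated by sampling specifications at random. The existence of a significant specification cannot, in general, be decided efficiently. Small variance inflation factors do not change this.

Finally, our lower bounds concern the worst case. They do not imply that branch-and-bound methods fail on typical data. Theorem~\ref{thm:main} also lets $\kappa$ grow as the tolerance shrinks, so it does not determine the best bound at a prescribed condition number. Theorem~\ref{thm:factor} shows that structure in the covariates can make tight bounds available, and Theorem~\ref{thm:main} shows that some such restriction is needed.

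\appendix
\section*{Appendix: Deferred proofs}

All our constructions use the following normal form. Choose a $(q\times d)$ matrix $L$ with $L^\top L=G_r-G_l$, and a matrix $L_0$ with $L_0^\top L_0=G_l$. If $G_r$ and $G_l$ are rational, then $L$ and $L_0$ can be taken rational, by symmetric Gaussian elimination and Lagrange's four-square theorem. We have
\begin{equation}\label{eq:interval}
\cI=\{G_r-L^\top ML:0\preceq M\preceq I_q\}.
\end{equation}
Indeed, if $0\preceq A\preceq L^\top L$ and $L^+$ is the pseudoinverse of $L$, then $M=(L^+)^\top AL^+$ satisfies $0\preceq M\preceq I$ and $L^\top ML=A$. The other inclusion is immediate.

Call $(X_0,F_0)$ a \emph{design} if $X_0$ has linearly independent columns and $F_0$ has $q$ orthonormal columns in their span. Put $M_S=F_0^\top P_SF_0$, where $P_S$ now refers to $X_0$. The dataset
\begin{equation}\label{eq:normal}
V=\begin{pmatrix}F_0L\\L_0\end{pmatrix},\quad
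\X=\begin{pmatrix}X_0\\0\end{pmatrix}
\qquad\text{has}\qquad G_S=G_r-L^\top M_SL.
\end{equation}
Its short and long regressions give $G_r$ and $G_l$. Replacing each column $z$ by the stacked vector $(z,z,-z,-z)/2$ makes it orthogonal to the constant and preserves all cross-products. Appending zero rows increases $\df$ and changes nothing else.

\begin{proof}[Proof of Theorem~\ref{thm:two} and Example~\ref{ex:zero}]
For $G\succ0$ and $c\ge0$, the inequality $f(G)\le c$ is equivalent to
\[
|G_{12}|\le c\,(1+c^2)^{-1/2}\sqrt{G_{11}G_{22}}.
\]
The right side is concave in $G$, so the sublevel sets of $f$ are convex. Hence $f$ has the same maximum on a compact set as on its convex hull. This gives $\max_{\cL}f=f^\flat$.

Take $L=(G_r-G_l)^{1/2}$. By \eqref{eq:interval}, $\cI$ consists of the matrices $G_l+L(I-M)L$. By the spectral theorem, $I-M$ is a convex combination of $0$, $I$ and $uu^\top$ for some unit vector $u$. Thus $\max_{\cI}f=f^\sharp$. For attainment, let $u$ correspond to the best angle, complete it to an orthonormal basis $(u,v)$, and take $X_0=(u,v)$ and $F_0=I_2$ in \eqref{eq:normal}. Adjusting for $v$ alone gives $G_l+Luu^\top L$.

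In the example, rescale so that $G_r=I$ and $G_l=\diag(1-R_Y,1-R_D)$. Then
\[
f(G_l+z_\phi z_\phi^\top)^2
=R_YR_D\Big(\frac{1-R_Y}{\cos^2\phi}+\frac{1-R_D}{\sin^2\phi}\Big)^{-1}.
\]
By Cauchy--Schwarz, the minimum of the term in parentheses is $(\sqrt{1-R_Y}+\sqrt{1-R_D})^2$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses four lemmas. We write $E_s$ for the projection onto the first $s$ coordinates. We use twice the fact that, if a basis converges to a linearly independent family, then the projections onto the spans converge.

\begin{lemma}[Graded scaling]\label{lem:graded}
Let $Z$ have linearly independent columns. Let $A$ be the set of indices of the rows of $Z$ that are not in the span of the preceding rows. As $\tau\downarrow0$, the projection onto the column space of $\diag(\tau,\tau^2,\dots)Z$ tends to the projection onto the coordinates in $A$.
\end{lemma}

\begin{proof}
By column reduction, the column space of $Z$ has a basis $(z_i)_{i\in A}$ in which the first nonzero entry of $z_i$ is a one in position $i$. Then $\tau^{-i}\diag(\tau,\tau^2,\dots)z_i$ tends to the $i$th coordinate vector.
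\end{proof}

A \emph{layer} is a pair $(B,F)$ of matrices with the same number of rows, where $F$ has orthonormal columns. For $K\succeq0$, indexed by the columns of $B$, its \emph{response} is
\[
\cR(K):=I-F^\top(I+BKB^\top)^{-1}F .
\]
It satisfies $0\preceq\cR(K)\preceq I$ and $\cR(0)=0$. Let $1_S$ be the diagonal indicator matrix of a set $S$ of columns, and let $Q_S$ be the projection onto the span of these columns of $B$.

\begin{lemma}[Responses]\label{lem:response}
Layers have the following properties.
\begin{enumerate}
\item[(i)] If $X_0=\binom{B}{I}$ and $F_0=\binom{F}{0}$, then $F_0^\top P_SF_0=\cR(1_S)$.
\item[(ii)] $\cR$ preserves the order $\preceq$, and $\|\cR(K)-\cR(K')\|\le\|B\|^2\|K-K'\|$.
\item[(iii)] $\cR(c\,1_S)$ increases to $F^\top Q_SF$ as $c\to\infty$. For diagonal $K$, $\cR(K)$ is a convex combination of the matrices $F^\top Q_SF$.
\item[(iv)] If $(B_1,F_1)$ and $(B_2,F_2)$ are layers, and $F_1$ and $B_2$ have equally many columns, then $\cR_2\circ\cR_1$ is the response of the layer
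\[
B=\begin{pmatrix}B_2F_1^\top B_1\\B_1\end{pmatrix},\qquad
F=\begin{pmatrix}F_2\\0\end{pmatrix}.
\]
\end{enumerate}
\end{lemma}

The second half of (iii) is the representation of ridge regression as an average of subset regressions, due to \citet{leamer1976}.

\begin{proof}
Part (i) is the identity $B_S(I+B_S^\top B_S)^{-1}B_S^\top=I-(I+B_SB_S^\top)^{-1}$. For (ii), inversion reverses $\preceq$, and $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, where here $A,A'\succeq I$.

The first half of (iii) follows by diagonalizing $B_SB_S^\top$. By the Sherman--Morrison formula, increasing one diagonal entry of $K$ moves $\cR(K)$ monotonically along a line. Treating the entries one at a time, we find that for diagonal $K\preceq cI$, $\cR(K)$ is a convex combination of the matrices $\cR(c\,1_S)$. Now let $c\to\infty$.

For (iv), put $H=B_1KB_1^\top$ and $A=B_2F_1^\top$. Then
\[
I+BKB^\top=\begin{pmatrix}I+AHA^\top&AH\\HA^\top&I+H\end{pmatrix}.
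\]
The upper left block of its inverse is the inverse of the Schur complement
\[
I+A\{H-H(I+H)^{-1}H\}A^\top=I+A\{I-(I+H)^{-1}\}A^\top=I+B_2\cR_1(K)B_2^\top.\qedhere
\]
\end{proof}

\begin{lemma}[Dials]\label{lem:dial}
For every integer $m\ge1$ and $\eta>0$, there is a rational layer with $(m\times m)$ responses such that $\|\cR(I)-I\|\le\eta$ and, for every diagonal $K\succeq0$, $\|\cR(K)-wI\|\le\eta$ for some $w\in[0,1]$.
\end{lemma}

\begin{proof}
Take a perfect square $N\ge2/\eta$, and let $F$ consist of $N$ stacked copies of $I_m/\sqrt N$. Each $F^\top E_sF$ is diagonal, with entries in $[0,1]$ that differ by at most $1/N$.

Let $Z=(j^{\,i-1})_{i,j\le mN}$ and $B=c\diag(\tau,\dots,\tau^{mN})Z$. For any $s$ columns of $Z$, the first $s$ rows form a nonsingular Vandermonde matrix. By Lemma~\ref{lem:graded}, for a small rational $\tau>0$ we have $\|Q_S-E_{|S|}\|\le\eta/2$ for all $S$. So every $F^\top Q_SF$ is within $\eta$ of the convex set $\{wI:0\le w\le1\}$. By Lemma~\ref{lem:response}(iii), so is $\cR(K)$. Finally, $B$ is invertible, so $\|\cR(I)-I\|\le\eta$ for a large integer $c$.
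\end{proof}

The next lemma adapts the monotone span programs of \citet{karchmer1993}. If the columns of $B$ carry tags and $w$ assigns a nonnegative weight to each tag, let $K_w$ be the diagonal matrix that gives each column the weight of its tag. A subspace is \emph{rational} if it has a rational basis.

\begin{lemma}[Switches]\label{lem:switch}
Let $x\mapsto\cV(x)$ be an inclusion-preserving map from subsets of $[k]$ to rational subspaces of $\RR^q$, with $\cV(\emptyset)=\{0\}$. Let $\Pi(x)$ be the projection onto $\cV(x)$. For every $\delta>0$ there is a rational layer, with columns tagged by $[k]$, such that for all large $\Lambda$ and all $x\subseteq[k]$,
\[
\|\cR(K_w)-\Pi(x)\|\le\delta
\quad\text{whenever } w_i\ge\Lambda \text{ for } i\in x \text{ and } w_i\le1/\Lambda \text{ for } i\notin x.
\]
\end{lemma}

\begin{proof}
For each nonempty $y=\{i_1,\dots,i_s\}$ and each vector $v$ in a rational basis of $\cV(y)$, enlarge the space by $s-1$ new coordinate vectors $n_1,\dots,n_{s-1}$. Give $B$ the chain of columns
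\[
\tau v-n_1,\quad n_1-n_2,\quad\dots,\quad n_{s-2}-n_{s-1},\quad n_{s-1},
\]
tagged $i_1,\dots,i_s$. For $s=1$ the chain is the single column $\tau v$. Let $F$ be the inclusion of $\RR^q$ in the enlarged space, and let $S(x)$ be the set of columns with tags in $x$.

A combination of columns lies in $\RR^q$ exactly when its coefficients are constant along each chain. The span of the columns in $S(x)$ therefore meets $\RR^q$ in $\sum_{y\subseteq x}\cV(y)=\cV(x)$. For $\tau=1$, complete a basis of $\cV(x)$ to a basis of this span. The added vectors have linearly independent components in the new coordinates. Multiplying their $\RR^q$ components by $\tau$ gives a basis for general $\tau>0$. As $\tau\downarrow0$, the span thus tends to the sum of $\cV(x)$ and a subspace orthogonal to $\RR^q$. Fix a rational $\tau>0$ such that $\|F^\top Q_{S(x)}F-\Pi(x)\|\le\delta/2$ for all $x$.

For $w$ as in the statement, $\Lambda1_{S(x)}\preceq K_w\preceq c\,1_{S(x)}+I/\Lambda$ for some $c$. Parts (ii) and (iii) of Lemma~\ref{lem:response} give
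\[
\cR(\Lambda1_{S(x)})\preceq\cR(K_w)\preceq F^\top Q_{S(x)}F+\|B\|^2I/\Lambda.
\]
Both ends tend to $F^\top Q_{S(x)}F$ as $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the following claim.

\smallskip
\noindent\textbf{Claim.} \emph{Fix compact convex sets $\{0,I\}\subseteq\cC_0\subseteq\cC_1\subseteq\{M:0\preceq M\preceq I_q\}$ and $\delta,\eps\in(0,1)$. For some $\kappa$, a formula can be mapped in polynomial time to a rational design satisfying (b), such that $\{M_S\}$ is $8\delta$-close to $\cC_0$ if the formula is unsatisfiable, and to $\cC_1$ otherwise.}
\smallskip

The theorem follows from \eqref{eq:interval} and \eqref{eq:normal}, on taking
\[
\cC_i=\{M:0\preceq M\preceq I,\ G_r-L^\top ML\in\cK_i\},\qquad
\delta=\frac{\eps}{8(1+\|L\|^2)}.
\]
Below, a \emph{constant} is a quantity that does not depend on the formula.

\medskip\noindent\emph{Step 1: a monotone system.}
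Every $M$ with $0\preceq M\preceq I$ is a convex combination of projections, and projections onto rational subspaces are dense among projections. So there are finite sets $\cN_0\subseteq\cN_1$, with $\cN_i$ $\delta$-close to $\cC_i$, and a perfect square $J$, such that each $M\in\cN_1$ is an average
\[
M=\frac1J\sum_{c=1}^J\Pi_{M,c}
\]
of projections onto rational subspaces. Write $(\cC,\cN)$ for $(\cC_0,\cN_0)$ if the formula is unsatisfiable, and for $(\cC_1,\cN_1)$ otherwise.

Apply Theorem~\ref{thm:pcp} with $\delta$. By taking disjoint copies of the system, we may assume that the number of constraints is a perfect square. Introduce one \emph{bit} for each pair of a variable and a label, and one for each pair of a constraint and a matrix in $\cN_1$. A constraint $e$ has three groups of bits: the labels of its first variable, the labels of its second, and its own matrices. It has $k=2a+|\cN_1|$ bits in all. For a set $x$ of bits and $c\in[J]$, define $\cV_{e,c}(x)$ to be
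\begin{itemize}
\item $\RR^q$, if $x$ has at least two bits in one of the three groups;
\item the range of $\Pi_{M,c}$, if $x$ has exactly one bit in each group, the third bit is $M$, and either $M\in\cN_0$ or the two labels satisfy $e$;
\item $\{0\}$, otherwise.
\end{itemize}
This map preserves inclusion, because adding any bit of $e$ in the first or second case leads to the first. Let $\Phi(x)$ be the average over $e$ and $c$ of the projections onto $\cV_{e,c}(x)$. It has three properties.
\begin{enumerate}
\item[(1)] If $x$ contains all bits, then $\Phi(x)=I$.
\item[(2)] Every $M\in\cN$ equals some $\Phi(x)$. To see this, choose a labeling, a satisfying one if it exists, and choose $M$ at every constraint.
\item[(3)] Every $\Phi(x)$ is within $2\delta$ of $\cC$.
\end{enumerate}
For (3), note that after averaging over $c$, each constraint contributes $0$, $I$ or a member of $\cN_1$. By convexity, this settles the satisfiable case. In the unsatisfiable case, give each variable that has exactly one label in $x$ that label, and label the others arbitrarily. This labeling satisfies every constraint whose contribution is outside $\{0,I\}\cup\cN_0$. Such constraints therefore make up a fraction at most $\delta$. Replacing their contributions by $0$ moves $\Phi(x)$ by at most $\delta$, to a matrix within $\delta$ of $\cC_0$.

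\medskip\noindent\emph{Step 2: switches at many thresholds.}
The dials will supply weights in $[0,1]$ rather than in $\{0,1\}$. We handle this by averaging over thresholds, as in the extension of \citet{lovasz1983}.

Up to renaming bits, there are only constantly many maps $\cV_{e,c}$. Apply Lemma~\ref{lem:switch} to each, with a common perfect square $\Lambda>1$. Fix a perfect square $T\ge k/\delta$. For each $e$, $c$ and $j\in[T]$, take a copy of the layer for $\cV_{e,c}$ and multiply its matrix $B$ by $\Lambda^{(2j-1)/2}$. Let $B_2$ be the direct sum of these matrices. Let $F_2$ stack the corresponding matrices $F$, divided by the square root of their number. This layer is rational, and $\cR_2(K_w)$ is the average of the responses of the copies.

Let $w$ give each bit a weight in $[0,1]$, and put $x_j(w)=\{i:w_i\ge\Lambda^{2-2j}\}$. Copy $(e,c,j)$ receives the effective weights $\Lambda^{2j-1}w_i$. Its response is thus within $\delta$ of the projection onto $\cV_{e,c}(x_j(w))$, unless some bit of $e$ has its weight in $(\Lambda^{-2j},\Lambda^{2-2j})$. These intervals are disjoint, so each $e$ has at most $k$ exceptional values of $j$. For those the error is at most one. Hence
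\begin{equation}\label{eq:lovasz}
\Big\|\cR_2(K_w)-\frac1T\sum_{j=1}^T\Phi(x_j(w))\Big\|\le\delta+\frac kT\le2\delta.
\end{equation}
Since $B_2$ is a direct sum of constantly many kinds of blocks, $\|B_2\|$ is at most a constant $b_2\ge1$. Each bit belongs to at most $g$ constraints, so it tags at most a constant number $m$ of columns. After adding zero columns and reordering, we may assume that each bit tags exactly $m$ consecutive columns.

\medskip\noindent\emph{Step 3: one dial for each bit.}
For each bit, take the layer of Lemma~\ref{lem:dial} with this $m$ and with $\eta=\delta/b_2^2$. Let $B_1$ and $F_1$ be the direct sums of their matrices. Let $(B,F)$ be the layer with response $\cR=\cR_2\circ\cR_1$ given by Lemma~\ref{lem:response}(iv). Then $\|B\|\le(1+b_2)\|B_1\|=:b_0$, a constant.

For any diagonal $K\succeq0$, $\cR_1(K)$ is block diagonal and within $\eta$ of $K_w$, for some $w$ with entries in $[0,1]$. By Lemma~\ref{lem:response}(ii) and \eqref{eq:lovasz}, $\cR(K)$ is within $3\delta$ of an average of values of $\Phi$. By (3) and convexity,
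\begin{equation}\label{eq:sound}
\cR(K)\text{ is within }5\delta\text{ of }\cC\text{ for every diagonal }K\succeq0.
\end{equation}
Conversely, given $x$, let $K$ be the identity on the dials of the bits in $x$ and zero on the others. We can then take $w$ to be the indicator of $x$, so that $x_j(w)=x$ for all $j$ and $\|\cR(K)-\Phi(x)\|\le3\delta$. By (1), $\|\cR(I)-I\|\le3\delta$. By (2),
\begin{equation}\label{eq:complete}
\text{every point of }\cC\text{ is within }4\delta\text{ of }\cR(1_S)\text{ for some }S.
\end{equation}

\medskip\noindent\emph{Step 4: the covariates.}
Let $B$ have $p_0$ columns, and let $\nu$ be an integer of polynomial size with $\nu^2\ge\max\{b_0^2/\eps,\ p_0^{1/\eps}\}$. Form $\tilde B$ by replacing each column $z$ of $B$ with $\nu^2$ copies of $z/\nu$. Put
\[
X_0=\begin{pmatrix}\tilde B\\I\end{pmatrix},\qquad F_0=\begin{pmatrix}F\\0\end{pmatrix}.
\]
For each set $S$ of columns, $\tilde B_S\tilde B_S^\top=BKB^\top$, where the diagonal matrix $K$ records the fraction of the copies of each column that lie in $S$. Every diagonal $K$ with entries in $\{0,1\}$ occurs. By Lemma~\ref{lem:response}(i), $F_0^\top P_SF_0=\cR(K)$.

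The matrix $X_0^\top X_0=I+\tilde B^\top\tilde B$ has eigenvalues in $[1,1+b_0^2]$ and diagonal entries in $[1,1+\eps]$. The correlation matrix therefore has eigenvalues in $[1-\eps,\kappa]$, with $\kappa=1+b_0^2$. The rank of $\tilde B$ is at most $p_0\le(\nu^2p_0)^\eps$. This gives (b).

It remains to put $F_0$ in the span of the covariates. The residuals of $F_0$ on $X_0$ have cross-product matrix $I-\cR(I)$, which is positive definite and has norm at most $3\delta$. Orthogonalize these $q$ residuals, without normalizing them, and append them to $X_0$. They are rational and orthogonal to all other covariates, so (b) still holds. Including any of them adds to $F_0^\top P_SF_0$ a matrix between $0$ and $I-\cR(I)$. Together with \eqref{eq:sound} and \eqref{eq:complete}, this shows that $\{M_S\}$ is $8\delta$-close to $\cC$. The dials and switches are fixed rational matrices, and all other operations take polynomial time. This proves the claim.
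\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Choose $\eps'\le\eps$ such that $h$ varies by at most $\eps/2$ over distances of at most $\eps'$ in $\cI$. Apply Theorem~\ref{thm:main} with $\cK_0=\cL$, $\cK_1=\cI$ and $\eps'$. For a satisfiable formula, the algorithm must return at least $\max_{\cI}h-\eps/2$. For an unsatisfiable one, $\max_Sh(G_S)\le\max_{\cL}h+\eps$. If the algorithm returned less than $\max_{\cI}h-\eps$ on all such datasets, then comparing its output with a fixed rational threshold would decide 3-SAT in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:t}]
Apply the claim with $q=2$, $\cC_0=\{wI:0\le w\le1\}$, $\cC_1=\{M:0\preceq M\preceq I\}$ and $8\delta=\eps/(4b)$. In \eqref{eq:normal} take $L=I/s$ and $L_0=I$, where $s$ is an integer no smaller than the number of rows, and hence no smaller than $p$. Append zero rows until $\df=4b^2s^4$. Then $G_S=I+s^{-2}(I-M_S)$. The short and long t-statistics are zero, and $\sqrt{\df}\,f^\sharp\le b$ because $f^\sharp\le s^{-2}/2$. Moreover,
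\[
|t_S|=2b\,|(M_S)_{12}|\,\sqrt{\frac{1-|S|/\df}{\det G_S}}.
\]
The square root lies in $[1-\eps/(2b),1]$ once $s$ also exceeds a suitable constant. If the formula is unsatisfiable, then $|(M_S)_{12}|\le\eps/(4b)$, so $|t_S|\le\eps$ for all $S$. Otherwise some $M_S$ is within $\eps/(4b)$ of the projection with all entries $1/2$. For that $S$, $|t_S|\ge(b-\eps/2)(1-\eps/(2b))\ge b-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
We hide one special subset, as in lower bounds for matroid oracles \citep{jensen1982}. If $f^\sharp=f^\flat$, validity already gives the result. Otherwise, with $L=(G_r-G_l)^{1/2}$, there is an orthonormal basis $(u,v)$ of $\RR^2$ with $f^\sharp=f(G_r-Lvv^\top L)$. Choose an integer $N$ such that $f(G_r-LML)\le f^\flat+\eps$ whenever $0\preceq M\preceq I$ and $M$ is within $2/N$ of $\{wI:0\le w\le1\}$. Put $C=3N+4$ and $k=\lfloor p/2\rfloor-N$.

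Let $F_0$ be the $(p\times2)$ matrix whose rows $k+1,\dots,k+2N$ are alternately $v^\top/\sqrt N$ and $u^\top/\sqrt N$, and whose other rows are zero. Call these positions the $v$-rows and the $u$-rows. The columns of $F_0$ are orthonormal, and each $F_0^\top E_sF_0$ is within $1/N$ of some $wI$ with $w\in[0,1]$.

Let $Z$ be a $(p\times p)$ matrix with algebraically independent entries. The \emph{base dataset} is given by \eqref{eq:normal} with $X_0=\diag(\tau,\dots,\tau^p)Z$. By Lemma~\ref{lem:graded}, as $\tau\downarrow0$,
\begin{equation}\label{eq:limit}
M_S\to F_0^\top E_{|S|}F_0
\end{equation}
for every $S$. For small $\tau$, the base dataset thus has $f^*\le f^\flat+\eps$.

For each $T\subseteq[p]$ of size $k+N$, define \emph{dataset $T$} in the same way, after setting to zero the entries of $Z$ that lie in a $u$-row and in a column of $T$. Consider the minor formed by the columns in $S$ and the first $|S|$ rows. If $|S|\le k$, it contains no $u$-row. If $|S\setminus T|\ge N$, its $u$-rows can be matched to columns outside $T$. In either case some term of the determinant avoids the zeros, so the minor is nonzero and \eqref{eq:limit} holds. In particular, the modified $Z$ is invertible. In the remaining case $|S\setminus T|<N$ and $|T\setminus S|<2N$, so $|S\triangle T|<3N$.

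For $S=T$, the rows selected in Lemma~\ref{lem:graded} are the first $k$ rows and the $v$-rows. Hence $M_T\to vv^\top$, and for small $\tau$ every dataset $T$ has $f^*\ge f^\sharp-\eps$.

Answer each query $S$ with $G_r-LF_0^\top E_{|S|}F_0L$. For small $\tau$, this answer has precision $\eta$ for the base dataset, and also for dataset $T$ whenever $|S\triangle T|\ge3N$. Each query has $|S\triangle T|<3N$ for at most $p^{3N}$ of the $\binom{p}{\lfloor p/2\rfloor}\ge2^p/(p+1)$ sets $T$. Run the procedure on these answers. By averaging, there is a $T$ for which the probability of ever making a query with $|S\triangle T|<3N$ is at most
\[
\frac{2^p}{p^C}\cdot\frac{p^{3N}(p+1)}{2^p}\le\frac16 .
\]
Outside this event, the run coincides with a run on dataset $T$. There the procedure returns at least $f^\sharp-\eps$ with probability at least $2/3$. It therefore does so on the base dataset with probability at least $1/2$.
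\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
A vertex $G_S$ of $\operatorname{conv}\cG$ is the unique maximizer of $G\mapsto\tr(AG)$ for a nonempty open set of symmetric matrices $A$. Choose a nonsingular one. Let $\beta$ be the $(p\times2)$ matrix of coefficients in the regression of $V$ on the covariates in $S$, with zero rows outside $S$. Let $\rho=\X^\top(V-\X\beta)$, which has zero rows in $S$. The columns of
\[
\gamma:=\Psi\beta+\rho=\X^\top V-\Omega\beta
\]
lie in $\mathcal U$. Write $\gamma_j\in\RR^2$ for row $j$ of $\gamma$, and similarly for $\beta$ and $\rho$.

By the updating formulas of least squares, adding $j\notin S$ subtracts a positive multiple of $\rho_j\rho_j^\top=\gamma_j\gamma_j^\top$ from $G_S$. Deleting $j\in S$ adds a positive multiple of $\beta_j\beta_j^\top$, and so of $\gamma_j\gamma_j^\top$. If $\gamma_j\ne0$, either change must strictly lower $\tr(AG)$. For such $j$, then, $\gamma_j^\top A\gamma_j$ is negative when $j\in S$ and positive when $j\notin S$. The indices with $\gamma_j=0$ have $\beta_j=\rho_j=0$. Any of them can be moved into or out of $S$ without changing $G_S$, because $\beta$ still solves the normal equations.

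If $A\prec0$, we may therefore take $S=[p]$. If $A\succ0$, we may take $S=\emptyset$, which corresponds to $u=0$. Otherwise $-z^\top Az=(a^\top z)(b^\top z)$ for some $a,b\in\RR^2$, and we may take $S=\{j:u_jv_j>0\}$ with $u=\gamma a$ and $v=\gamma b$. Since the sublevel sets of $f$ are convex, $f^*$ is attained at a vertex.

Each such set is determined by the sign vectors of $u$ and $v$. These correspond to the faces of an arrangement of at most $p$ hyperplanes through the origin in $\mathcal U$, which has dimension at most $r+2$. For fixed $r$ there are $O(p^{r+1})$ faces, and they can be listed in polynomial time \citep{edelsbrunner1986}.
\end{proof}

\end{document}
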